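# A short proof of co-NP-completeness for seven matrix classification problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing P-, P₀-, R₀-, semimonotone, strictly semimonotone, column sufficient and nondegenerate matrices is co-NP-complete, by results of Tseng, Coxson, and Chandrasekaran, Kabadi and Murty. We derive all seven results from one elementary argument about independent sets in a graph. The matrices constructed have integer entries bounded in absolute value by their order, so the problems are strongly co-NP-complete. Combined with standard degree theory, the same construction shows that recognizing Q-matrices and Q₀-matrices is NP-hard.

**Key words.** P-, P₀-, R₀-, semimonotone, column sufficient, nondegenerate, Q-matrices – linear complementarity – independent set – NP-completeness

## 1. Introduction

The behavior of a linear complementarity problem (LCP) depends on the class of its matrix. P-matrices give a unique solution for every right-hand side, column sufficient matrices give convex solution sets, and R₀-matrices give bounded ones. Nondegenerate, P₀-, semimonotone and strictly semimonotone matrices have similar roles in the theory and in the analysis of algorithms [3].

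Membership in these classes is hard to test. Chandrasekaran, Kabadi and Murty [2] proved co-NP-completeness for nondegenerate matrices. Coxson [4] did so for P-matrices, building on Poljak and Rohn [14]. His route passes from maximum cut through a matrix norm and the singularity of interval matrices (see [8]). Tseng [16] reproved both results and added the other five classes, in three steps:

- He reduced 1-norm maximization over a parallelotope, shown hard in [1], to the P-, column sufficient and strictly semimonotone problems, using two different matrices.
- He reached P₀- and semimonotone matrices by two perturbation arguments, based on bounds for determinants and for basic solutions of linear programs.
- He reduced the knapsack problem to the R₀- and nondegenerate problems.

Recently Ma, Végh and Vladu [11, Thm. 1.3] deduced from Coxson's theorem, using Rump's sign-real spectral radius, that every class between P and P₀ is co-NP-hard to recognize.

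In this paper we prove co-NP-completeness for all seven classes, which is the content of [16, Cors. 1–3], directly from INDEPENDENT SET. A single matrix handles five of the classes (Thm. 1), and changing the sign of half of its rows handles the other two (Thm. 2). No intermediate problem, perturbation or determinant estimate is needed. The proof rests on one observation: if the vertices of a graph carry nonnegative weights, then the vertices that outweigh all their neighbors together form an independent set. Sect. 4, which is not needed for the seven classes, proves NP-hardness for the Q- and Q₀-matrix problems raised in [16, §5].

The layout of our matrix comes from [16, Thm. 1]: one block confines a vector to a cube, another bounds new variables by linear forms in that vector, and the sum of these variables is fed back. The signs in Thm. 2 follow [16, Thm. 3]. The simplification comes from the choice of linear forms. A familiar relative of our matrix is $t(I+A)-ee^T$, where $A$ is an adjacency matrix. It is copositive exactly when $t$ is at least the independence number [5, 12]. Hardness of copositivity (see also [13]) bears on the two semimonotone classes, but symmetric matrices cannot show hardness for P or P₀. Independent sets have also been used to prove hardness for polytopes of M-matrices [17] and for piecewise linear neural networks [10].

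Throughout, $u\circ v$ is the componentwise product, $e$ is the vector of ones, and $e_S$ is the 0–1 indicator vector of a set $S$. We write $(x,y)$ for the column vector with blocks $x$ and $y$, and $M_{JJ}$ for the principal submatrix of $M$ indexed by $J$. Graphs are simple and have vertex set $\{1,\dots,n\}$ with $n\ge1$. We write $j\sim i$ if $j$ is adjacent to $i$, and $\alpha(G)$ for the largest size of an independent set in $G$.

## 2. P-, P₀-, column sufficient, strictly semimonotone and semimonotone matrices

A real $m\times m$ matrix $M$ lies *outside* a class below if and only if some nonzero $u\in\mathbb R^m$ satisfies the corresponding condition.

| Class | Condition on $u$ |
|---|---|
| P | $u\circ Mu\le 0$ |
| P₀ | $u_i[Mu]_i<0$ whenever $u_i\ne0$ |
| column sufficient | $u\circ Mu\le0$ and $u\circ Mu\ne0$ |
| strictly semimonotone | $u\ge0$ and $u\circ Mu\le0$ |
| semimonotone | $u\ge0$, and $[Mu]_i<0$ whenever $u_i>0$ |

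The last three rows are definitions. The first two are the classical characterizations, due to Fiedler and Pták, of the matrices whose principal minors are all positive, respectively all nonnegative [6, 7], [3, Thms. 3.3.4 and 3.4.2].

Every condition in the table implies the first one and is implied by the last one. So each of the five classes contains the P-matrices and is contained in the semimonotone matrices. For a matrix class $\mathcal C$, we consider the following problem.

**NOT-$\mathcal C$**
*Instance:* A square matrix $M$ with integer entries.
*Question:* Does $M$ lie outside $\mathcal C$?

We reduce from the following NP-complete problem [9].

**INDEPENDENT SET**
*Instance:* A graph $G$ on $n$ vertices and an integer $k$ with $1\le k\le n$.
*Question:* Is $\alpha(G)\ge k$?

**Theorem 1.** *Let $G$ be a graph with $n\times n$ adjacency matrix $A$, let $t>0$, and let*

$$
M=M(t):=\begin{bmatrix} tI & -ee^T\\ A-I & I\end{bmatrix}. \tag{1}
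$$

*The following statements are equivalent:*

*(a) $\alpha(G)\ge t$.*

*(b) $M$ is not a P-matrix.*

*If $t$ is not an integer, they are also equivalent to:*

*(c) $M$ is not semimonotone.*

*Proof.* (b) ⇒ (a). Let $u=(x,y)$ be nonzero with $u\circ Mu\le0$, and put $s:=e^Ty$. For every vertex $i$,

$$
x_i\,(tx_i-s)\le0,\qquad y_i\Big(y_i-x_i+\sum_{j\sim i}x_j\Big)\le0. \tag{2}
$$

If $s=0$, the first inequality gives $x=0$, and then the second gives $y=0$. Hence $s\ne0$, and after multiplying $u$ by $t/s$ we may assume $s=t$. The first inequality now says that $0\le x_i\le1$. On $S:=\{i: y_i>0\}$, the second says that

$$
0<y_i\le x_i-\sum_{j\sim i}x_j .
$$

So every $i\in S$ has $y_i\le1$, and has $x_i>x_j$ for each neighbor $j$. Two adjacent vertices cannot both have the latter property, so $S$ is independent. Therefore

$$
t=e^Ty\le\sum_{i\in S}y_i\le|S|\le\alpha(G).
$$

(a) ⇒ (b), (c). Let $S$ be an independent set of size $\alpha:=\alpha(G)$, and put $u:=(2\alpha\, e_S,\ (\alpha+t)e_S)$, a nonzero nonnegative vector. Since $Ae_S$ vanishes on $S$, the entries of $Mu$ on the support of $u$ are

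$$
[Mu]_i=\alpha(t-\alpha),\qquad [Mu]_{n+i}=t-\alpha\qquad(i\in S).
$$

These are nonpositive, which gives (b). If $t$ is not an integer, they are negative, which gives (c).

(c) ⇒ (b). This is immediate from the table. ∎

Tseng asked, after [16, Thm. 1], whether one matrix could serve for both the P- and the strictly semimonotone problem. For our source problem, the matrix (1) does so.

**Corollary 1.** *NOT-$\mathcal C$ is NP-complete for each of the five classes in the table. It is NP-hard for every class $\mathcal C$ that contains the P-matrices and consists of semimonotone matrices. Both statements hold for instances whose entries are at most the order of the matrix in absolute value.*

*Proof.* Each condition in the table, like the requirement $u\ne0$, depends only on the signs of the $2m$ numbers $u_i$ and $[Mu]_i$. Take this list of signs as the certificate. Since $u$ can be scaled, we may replace "positive" by "$\ge1$" and "negative" by "$\le-1$". Checking that some $u$ realizes the list is then a linear feasibility problem, which is solvable in polynomial time [15]. So the five problems are in NP.

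Given $(G,k)$, form the integer matrix $2M(k-\tfrac12)$. It has order $2n$ and entries at most $2n$ in absolute value, and the factor 2 affects no condition in the table. By Thm. 1, this matrix is a P-matrix if $\alpha(G)<k$, and it is not semimonotone if $\alpha(G)\ge k$. So it lies outside $\mathcal C$ exactly when $\alpha(G)\ge k$. ∎

## 3. R₀- and nondegenerate matrices

A matrix $N$ is degenerate if one of its principal submatrices is singular. Equivalently, some nonzero $u$ satisfies $u\circ Nu=0$. Indeed, such a $u$ restricts to a null vector of $N_{JJ}$, where $J$ is its support, and any null vector of a principal submatrix can be padded with zeros to give such a $u$. The matrix $N$ lies outside R₀ if some nonzero $u$ satisfies $u\circ Nu=0$ together with $u\ge0$ and $Nu\ge0$.

We change the sign of the first $n$ rows of (1):

$$
N(t):=\begin{bmatrix} -tI & ee^T\\ A-I & I\end{bmatrix}. \tag{3}
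$$

**Theorem 2.** *Let $G$ be a graph with adjacency matrix $A$, let $k$ be a positive integer, and let $N:=N(k)$. The following statements are equivalent:*

*(a) $\alpha(G)\ge k$.*

*(b) $N$ is not an R₀-matrix.*

*(c) $N$ is degenerate.*

*Proof.* (a) ⇒ (b). Let $S$ be an independent set of size $k$, and put $u:=(e_S,e_S)$. Then $Nu=(k(e-e_S),\ Ae_S)$ is nonnegative and vanishes on the support of $u$.

(b) ⇒ (c). This is immediate.

(c) ⇒ (a). Changing the signs of rows preserves the equation $u\circ Nu=0$. So some nonzero $u$ satisfies $u\circ M(k)u=0$. Thus $M(k)$ is not a P-matrix, and Thm. 1 gives $\alpha(G)\ge k$. ∎

**Corollary 2.** *NOT-$\mathcal C$ is NP-complete for the classes of R₀-matrices and of nondegenerate matrices, even for instances whose entries are at most the order of the matrix in absolute value.*

*Proof.* Both conditions depend only on the signs of the entries of $u$ and $Nu$, so the problems are in NP as in Cor. 1. The matrix $N(k)$ has order $2n$ and integer entries at most $n$ in absolute value. Hardness follows from Thm. 2. ∎

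This completes the proof that all seven recognition problems are co-NP-complete.

## 4. Q- and Q₀-matrices

The problem LCP$(q,N)$ asks for a vector $u\ge0$ such that $w:=Nu+q\ge0$ and $u\circ w=0$. It is *feasible* if the two inequalities can be satisfied. The matrix $N$ is a Q-matrix if LCP$(q,N)$ has a solution for every $q$, and a Q₀-matrix if it has a solution whenever it is feasible.

We use one standard fact from degree theory [3, §6.1]. Let $N$ be nondegenerate, and let $q$ be such that every solution of LCP$(q,N)$ has $u+w>0$. The degree of $N$ is the sum of $\operatorname{sgn}\det N_{JJ}$ over the supports $J$ of these solutions. If the degree is nonzero, then $N$ is a Q-matrix.

**Theorem 3.** *Let $G$ be a graph whose vertex set is partitioned into $k$ cliques, and let $N:=N(t)$ with $t:=k-\tfrac12$. The following statements are equivalent:*

*(a) $\alpha(G)\ge k$.*

*(b) $N$ is a Q-matrix.*

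*(c) $N$ is a Q₀-matrix.*

*Proof.* We first find all solutions $u=(x,y)$ for $q:=(-e,0)$. With $s:=e^Ty$, we have

$$
w=\big((s-1)e-tx,\ \ y-x+Ax\big).
$$

The first block forces $c:=(s-1)/t\ge0$ and $x=c\,e_X$ for some vertex set $X$. The second block forces $y=\max\{0,\,x-Ax\}=c\,e_S$, where $S$ is the independent set of vertices in $X$ that have no neighbor in $X$. Then $1+tc=s=c|S|$, so $|S|>t$.

It follows that $|S|=k$, that $c=2$, and that $S$ meets every clique of the partition. In particular, every vertex outside $S$ has a neighbor in $S$, so $X=S$. Conversely, for any independent set $S$ of size $k$, the vector $u=(2e_S,2e_S)$ gives $w=(2t(e-e_S),\,2Ae_S)$. It is therefore a solution, and $u+w>0$. So the solutions correspond exactly to the independent sets of size $k$.

(a) ⇒ (b). Let $J$ select the vertex set $X$ in the first block and $Y$ in the second. The Schur complement of the lower right identity block of $N_{JJ}$ is $-tI$ plus a matrix of rank at most one. This gives

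$$
\det N_{JJ}=(-1)^{|X|}\,t^{|X|-1}\big(t+e_Y^T(A-I)e_X\big).
$$

Since $t$ is not an integer, $N$ is nondegenerate. At every solution found above, the minor has the same value $(-1)^kt^{k-1}(t-k)$. By (a) there is at least one solution, so the degree is nonzero.

(b) ⇒ (c). This is immediate.

(c) ⇒ (a). The vector $u=(0,e)$ shows that LCP$(q,N)$ is feasible. Hence it has a solution, and $G$ has an independent set of size $k$. ∎

**Corollary 3.** *Deciding whether an integer matrix is a Q-matrix is NP-hard, and so is deciding whether it is a Q₀-matrix.*

*Proof.* Given a 3-SAT formula with $k$ clauses, form the usual graph with one vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or are complementary. The clauses partition the vertices into $k$ cliques, and $\alpha(G)\ge k$ exactly when the formula is satisfiable. Both classes are invariant under positive scaling, so Thm. 3 applies to the integer matrix $2N(k-\tfrac12)$. ∎

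## 5. Further questions

Cor. 3 gives only a lower bound, and we do not determine the exact complexity of recognizing Q- or Q₀-matrices. We also do not know whether the sign change in Sect. 3 can be avoided: is it NP-hard to distinguish P-matrices from matrices outside R₀?
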